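# A DIRECT PROOF OF CONVERGENCE FOR THE RANDOMIZED BLOCK GAUSS-SEIDEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Block Gauss-Seidel Method (RBGS) solves a least-squares problem by repeatedly minimizing over one block of coordinates, drawn independently and uniformly from a fixed partition. When the matrix has full column rank, the mean squared error decays linearly, at a rate determined by a column-paving. This paper gives a short proof of that known theorem, with the constants stated by Wu. Each update is compared with a step that removes a fixed fraction of the error in the chosen block, and the rate follows by expanding one square. The estimate needs no gradient inequality, no formula for the decrease in a step, and no factorization of a block.

## 1. INTRODUCTION

The Randomized Gauss-Seidel Method minimizes $\|Ax-b\|_2^2$ one random coordinate at a time. Leventhal and Lewis [LL10] proved that it converges linearly in expectation. Its block version updates several coordinates together and can be analyzed with the matrix pavings that Needell and Tropp [NT14] used for the block Kaczmarz method. The main theorem of Wu [Wu18] bounds the mean squared error of RBGS in these terms, for a standardized matrix of full column rank. Needell, Zhao and Zouzias [NZZ15] had obtained an equivalent bound earlier.

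The shortest proofs we know have two stages. They first bound the progress of a step in terms of $A^*(Ax-b)$, and then bound that vector from below in terms of the error. Both stages can be avoided. An RBGS update is optimal on its block, so it does at least as well as a step that is allowed to know the solution, and such a step is easy to analyze.

**Contribution.** We prove [Wu18, Theorem 2] at full strength from one inequality, Lemma 1, which comes from expanding a square. The theorem is not new, and neither is the idea of comparing with a point between the iterate and the solution (see Section 1.3.3). The contribution is the reduction of the proof to this one computation.

### 1.1. Model and Notation

Let $A$ be a real $m\times n$ matrix of full column rank, and let $b\in\mathbb R^m$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^*$ for the transpose, and $\sigma_{\min},\sigma_{\max}$ for the extreme singular values of $A$. Put $\kappa(A)=\sigma_{\max}/\sigma_{\min}$ and

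$$L(x)=\|Ax-b\|^2 .$$

Full column rank is equivalent to the assumption in [Wu18] that $L$ has a unique minimizer $x_*$. Since $Ax_*-b$ is orthogonal to the range of $A$,

$$L(x)-L(x_*)=\|A(x-x_*)\|^2. \tag{1}$$

For $\tau\subseteq\{1,\dots,n\}$, let $A_\tau$ be the submatrix of columns indexed by $\tau$, and let $A_\tau^\dagger=(A_\tau^*A_\tau)^{-1}A_\tau^*$ be its pseudoinverse. For $v\in\mathbb R^n$, let $v_\tau\in\mathbb R^n$ agree with $v$ on $\tau$ and vanish elsewhere.

**Definition 1** ([Wu18, (14)]). *An $(s,\alpha,\beta)$ column-paving is a partition $P$ of $\{1,\dots,n\}$ into $s$ nonempty blocks such that, for each $\tau\in P$, the eigenvalues of $A_\tau^\dagger (A_\tau^\dagger)^*$ lie in $[\alpha,\beta]$, where $\alpha\ge0$.*

This matrix equals $(A_\tau^*A_\tau)^{-1}$, so the lower bound says that $\alpha\|A_\tau\|^2\le1$. Equivalently,

$$\alpha\|Av_\tau\|^2\le\|v_\tau\|^2\qquad\text{for all } v\in\mathbb R^n,\ \tau\in P. \tag{2}$$

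We will not need $\beta$, equal block sizes, or the assumption in [Wu18] that the rows of $A$ have unit norm.

### 1.2. Organization

Section 1.3 reviews the existing proofs, and Section 1.4 states the method. Section 2 proves the theorem and compares the arguments. Section 3 gives two examples, and Section 4 raises two questions. The proof uses none of the results cited in Section 1.3.

### 1.3. Related Works

**1.3.1. Proofs by projection.** In [NZZ15, Lemma 2 and Corollary 8], the vector $e=A(x-x_*)$ is shown to evolve by the orthogonal projections $I-A_\tau A_\tau^\dagger$. The Pythagorean theorem gives the decrease in one step. A singular value decomposition of the block, and the fact that $e$ lies in the range of $A$, then give

$$\|A_\tau A_\tau^\dagger e\|^2\ge\alpha\|A_\tau^*e\|^2,\qquad \|A^*e\|^2\ge\sigma_{\min}^2\|e\|^2. \tag{3}$$

The three-lemma argument of [Wu18] also proceeds by projection. The sketch-and-project analysis [GR15, TVW+17] is a matrix form of this approach.

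**1.3.2. Proofs by gradient descent.** One can instead compare the update with a gradient step, following Nesterov [Nes12]. A particularly short version is [KNS16, Theorem 3]. Adapted to blocks, it combines a descent estimate with the Polyak-Łojasiewicz inequality. With $r=Ax_{t-1}-b$, these read

$$L(x_t)\le L(x_{t-1})-\alpha\|A_\tau^*r\|^2,\qquad \|A^*r\|^2\ge\sigma_{\min}^2\big(L(x_{t-1})-L(x_*)\big). \tag{4}$$

**1.3.3. Proofs for composite convex functions.** The work closest to ours is that of Richtárik and Takáč [RT14, Lemmas 2 and 5] and of Jiang, Park and Xu [JPX25, Theorem 2.6, Lemma 3.3 and Theorem 3.12]. They bound the expected objective by the minimum of an auxiliary model. They evaluate the model on the segment from the iterate to the solution, apply convexity estimates, and optimize the position on the segment. The theorem of [JPX25] yields the rate proved below.

Our comparison point comes from this line of work, and Lemma 1 can be viewed as its quadratic core. Inequality (7) below is a stable decomposition estimate in the sense of subspace correction theory [Xu92, GO12].

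### 1.4. The Randomized Block Gauss-Seidel Method

**Algorithm 1 (RBGS).** Start from any $x_0\in\mathbb R^n$. For $t=1,2,\dots$:

1. Draw $\tau$ uniformly from $P$, independently of earlier draws.
2. Add $A_\tau^\dagger(b-Ax_{t-1})$ to the coordinates of $x_{t-1}$ in $\tau$, and call the result $x_t$.

The correction is the least-squares solution of $A_\tau w=b-Ax_{t-1}$. In other words, the method minimizes $L$ over the chosen block:

$$L(x_t)\le L(x_{t-1}+v_\tau)\qquad\text{for every } v\in\mathbb R^n. \tag{5}$$

This is the only property of the update that the proof uses.

## 2. ANALYSIS OF THE RANDOMIZED BLOCK GAUSS-SEIDEL METHOD

### 2.1. Main result

**Theorem 1.** *Let $A$ be a real matrix of full column rank with an $(s,\alpha,\beta)$ column-paving $P$. For every $b$, every $x_0$ and every $t\ge0$, the iterates of Algorithm 1 satisfy*

$$\mathbb E\|x_t-x_*\|^2\le\kappa^2(A)\,\gamma^t\,\|x_0-x_*\|^2,\qquad \gamma=1-\frac{\alpha\sigma_{\min}^2}{s}.$$

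Write $\theta=\alpha\sigma_{\min}^2$, so that $\gamma=1-\theta/s$. The proof needs one lemma.

**Lemma 1.** *We have $0\le\theta\le1$, and for all $x,h\in\mathbb R^n$,*

$$\frac1s\sum_{\tau\in P}L(x+\theta h_\tau)\le\gamma L(x)+(1-\gamma)L(x+h). \tag{6}$$

*Proof.* Summing (2) over the blocks gives

$$\theta\sum_{\tau\in P}\|Ah_\tau\|^2\le\sigma_{\min}^2\|h\|^2\le\|Ah\|^2. \tag{7}$$

Taking $h$ to be a coordinate vector shows that $\theta\le1$. For general $h$, put $r=Ax-b$. Since $\sum_\tau h_\tau=h$,

$$\begin{aligned}
\sum_{\tau\in P}\|r+\theta Ah_\tau\|^2
&=s\|r\|^2+2\theta\langle r,Ah\rangle+\theta^2\sum_{\tau\in P}\|Ah_\tau\|^2\\
&\le s\|r\|^2+2\theta\langle r,Ah\rangle+\theta\|Ah\|^2\\
&=(s-\theta)\|r\|^2+\theta\|r+Ah\|^2 .
\end{aligned}$$

Divide by $s$. ∎

*Proof (of Theorem 1).* Condition on $x_{t-1}$ and let $h=x_*-x_{t-1}$. By (5) with $v=\theta h$, and then (6),

$$\mathbb E[L(x_t)\mid x_{t-1}]-L(x_*)\le\gamma\big(L(x_{t-1})-L(x_*)\big). \tag{8}$$

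Since $\gamma\ge0$, we may take expectations and iterate. With (1), this gives

$$\sigma_{\min}^2\,\mathbb E\|x_t-x_*\|^2\le\mathbb E\|A(x_t-x_*)\|^2\le\gamma^t\|A(x_0-x_*)\|^2\le\gamma^t\sigma_{\max}^2\|x_0-x_*\|^2. \qquad∎$$

### 2.2. Interpreting the Result

**The meaning of $\gamma$.** Let $h$ point from the current iterate to $x_*$, and consider two random moves. The first is $\theta h_\tau$ for a uniform block $\tau$. The second is the whole of $h$ with probability $\theta/s$, and zero otherwise. They have the same mean, and (7) says that after multiplication by $A$ the first has no larger second moment. Since $L$ is quadratic, the first move is at least as good on average.

An RBGS step is therefore, in expected objective value, at least as good as jumping to the solution with probability $1-\gamma$.

**What has been removed.** The earlier proofs are already short, so the comparison is best made step by step. All of them apply the paving bound, average over blocks and iterate. The table lists what else each needs to reach (8).

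| Argument | Further steps needed for (8) |
|---|---|
| Projection | Error recursion, Pythagorean identity, and a proof of each inequality in (3) |
| Gradient | Expansion at a gradient step, and a proof of the Polyak-Łojasiewicz inequality in (4) |
| Composite | Auxiliary model, evaluation on a segment, convexity estimates, and optimization along the segment |
| This paper | Expansion of one square |

Our derivation of (8) uses $A$ only through (2) and the defining inequality $\sigma_{\min}\|h\|\le\|Ah\|$. It does not even use that $x_*$ is a minimizer, since (8) holds with any point in its place.

As a consequence, the same lines apply under constraints, where the projection recursion and the descent estimate in (4) can fail. The following rate is also covered by [JPX25].

**Corollary 1.** *Let $A$, $P$ and $\gamma$ be as in Theorem 1. Let $C\subseteq\mathbb R^n$ be a product of nonempty closed intervals, and let $x_C$ minimize $L$ over $C$. Starting from $x_0\in C$, draw blocks as in Algorithm 1, and let $x_t$ minimize $L$ among the points of $C$ that agree with $x_{t-1}$ outside $\tau$. Then*

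$$\mathbb E\,L(x_t)-L(x_C)\le\gamma^t\big(L(x_0)-L(x_C)\big).$$

*Proof.* Since $0\le\theta\le1$, the point $x_{t-1}+\theta(x_C-x_{t-1})_\tau$ lies in $C$. Hence (6) gives (8) with $x_C$ in place of $x_*$. Iterate. ∎

**Why the comparison loses nothing in the worst case.** The proof works for any $\theta\ge0$ satisfying $\theta\sum_\tau\|Ah_\tau\|^2\le\|Ah\|^2$ for all $h$. The largest such value is the least eigenvalue $\theta_*$ of the problem $A^*Ah=\theta_*Dh$, where $D$ is the block diagonal part of $A^*A$. This recovers the known factor $1-\theta_*/s$ of [TVW+17, (2) and (3)].

If $x_*-x_{t-1}$ is a corresponding eigenvector $h$, then the correction $(A_\tau^*A_\tau)^{-1}A_\tau^*Ah$ consists of the entries of $\theta_*h$ in $\tau$. The RBGS step is then exactly the comparison step, and (8) holds with equality for this factor.

## 3. EXAMPLES

**The bound can be attained.** Let $A=I$, with any partition and $\alpha=1$. The error in a coordinate is unchanged until its block is first drawn, and is zero afterwards. Thus

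$$\mathbb E\|x_t-x_*\|^2=(1-1/s)^t\|x_0-x_*\|^2,$$

which is equality in Theorem 1.

**The meaning of the paving condition.** In [Wu18], a column-paving is also described as a row-paving of $A^\dagger$. This could suggest reading $A_\tau^\dagger$ in Definition 1 as a block of rows of $A^\dagger$. The algorithm and the proof in [Wu18] use the pseudoinverse of $A_\tau$, as we do. Under the other reading the theorem would be false.

To see this, take singleton blocks and

$$A=\frac15\begin{pmatrix}4&3\\3&4\end{pmatrix},\qquad b=0,\qquad x_0=\begin{pmatrix}1\\-1\end{pmatrix}.$$

The rows and columns of $A$ have unit norm, $\sigma_{\min}=1/5$, and $x_*=0$. Each row of $A^{-1}$ has squared norm $625/49$, so the other reading would allow $\gamma=73/98<3/4$. However,

$$\mathbb E\,x_t=\big(I-\tfrac12A^*A\big)^tx_0=(49/50)^tx_0 .$$

Jensen's inequality gives $\mathbb E\|x_t\|^2\ge(49/50)^{2t}\|x_0\|^2$, which exceeds $\kappa^2(A)(3/4)^t\|x_0\|^2$ for large $t$.

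## 4. FUTURE DIRECTIONS

The proof needs the next block to be uniform given the past, so it does not cover sampling without replacement, a variant raised in [Wu18]. It would be interesting to know whether a single comparison move could handle a whole epoch of that method. In addition, the factor $\kappa^2(A)$ enters only in the final change of norm. A comparison made directly in the Euclidean norm might reduce it for particular classes of matrices.

## REFERENCES

Numbered statements in [KNS16], [NZZ15], [RT14] and [TVW+17] refer to the arXiv versions.

[GO12] M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra Appl.*, 437:1596–1610, 2012.

[GR15] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36(4):1660–1690, 2015.

[JPX25] B. Jiang, J. Park, and J. Xu. Randomized subspace correction methods for convex optimization. arXiv:2507.01415, 2025.

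[KNS16] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *Proc. ECML PKDD*, 2016. arXiv:1608.04636.

[LL10] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 35(3):641–654, 2010.

[Nes12] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 22(2):341–362, 2012.

[NT14] D. Needell and J. A. Tropp. Paved with good intentions: analysis of a randomized block Kaczmarz method. *Linear Algebra Appl.*, 441:199–221, 2014.

[NZZ15] D. Needell, R. Zhao, and A. Zouzias. Randomized block Kaczmarz method with projection for solving least squares. *Linear Algebra Appl.*, 484:322–343, 2015. arXiv:1403.4192.

[RT14] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 144:1–38, 2014. arXiv:1107.2848.

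[TVW+17] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss-Seidel. In *Proc. ICML*, 2017. arXiv:1701.03863.

[Wu18] W. M. Wu (sponsor: D. Needell). Convergence of the randomized block Gauss-Seidel method. Version of October 5, 2018.

[Xu92] J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Rev.*, 34(4):581–613, 1992.
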